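\documentclass[onecolumn]{IEEEtran}

\usepackage{amsfonts,amsmath,amssymb,stmaryrd}

\newcommand{\dl}{\llbracket}
\newcommand{\dr}{\rrbracket}
\newcommand{\supp}{\operatorname{supp}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\begin{document}

\title{A short proof of the generalized-weight bounds for linear codes over erasure channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ambiguity and decoding error probabilities of a linear code over a memoryless erasure channel, with equiprobable codewords, expand according to the number of erasures. Lemes and Firer bounded the coefficients indexed by the generalized weights. All four parts of their theorem are proved here from a single lemma, whose proof takes a few lines and uses only the rank--nullity theorem. The cases of equality are also determined.
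\end{abstract}

\section{Introduction}

The generalized weights $d_1,\ldots,d_k$ of a linear code, studied by Wei in \cite{wei}, have a direct meaning on an erasure channel: $d_i$ is the least number of erasures that can leave $q^i$ codewords indistinguishable. Lemes and Firer \cite[Theorem 4.4]{LF} used these weights, and the numbers of subcodes attaining them, to bound the contribution to the error probability of the patterns with exactly $d_i$ erasures.

We give a short proof of their theorem (Theorem \ref{main}). The original argument rests on nine auxiliary statements (3.1--3.6 and 4.1--4.3 in \cite{LF}) and on Wei's Monotonicity Theorem. It involves a change of basis, an induction on the number of erasures, a proof that minimum-weight subcodes have distinct supports, and a separate treatment of each of the four parts. The proof below has none of these steps. We bound the dimension of the ambiguity for \emph{every} pattern of $d_i$ erasures before counting anything. The count is then immediate, because a space of dimension at most $i$ has at most one subspace of dimension $i$ (Lemma \ref{key}). One summation gives all four parts.

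The ingredients are classical. Deleting a coordinate at the cost of one dimension is the device behind Wei's monotonicity \cite{wei} and the unit steps of Forney's dimension/length profile \cite{forney}. Counting subcodes inside shortened codes is a standard approach to higher weight spectra (see Jurrius and Pellikaan \cite{JP}), and the link between minimal supports and sets of given nullity is treated, for instance, by Ghorpade and Singh \cite{GS}. The closest later work is that of Shen and Fu \cite{SF} (see the account in \cite{CFX}), who expressed the error probabilities exactly through the full support weight distributions. The bounds of \cite{LF} involve only the first nonzero term of each distribution, and our proof needs neither such formulas nor Gaussian binomial coefficients. What is contributed here is the short route, not the tools.

The proof is complete at the end of Section \ref{bounds}. In Section \ref{sep} we go further and find exactly when each bound is attained, a question for which \cite{LF} gives sufficient conditions.

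\section{Definitions and notation}

\subsection{Weights and spectra}

We mostly keep the notation of \cite{LF}. Put $\dl a,b\dr=\{j\in\mathbb{Z};\ a\le j\le b\}$ and $\dl n\dr=\dl 1,n\dr$. Throughout, $C\subseteq\mathbb{F}_q^n$ is an arbitrary linear code of dimension $k\ge1$. The \emph{support} $\supp(D)$ of a linear subcode $D$ is the set of coordinates at which some word of $D$ is nonzero. For $i\in\dl k\dr$, let $A^i_j$ be the number of $i$-dimensional subcodes whose support has $j$ elements. The $i$-th \emph{generalized weight} $d_i$ is the least $j$ with $A^i_j>0$. Clearly $d_i\ge1$.

\subsection{Ambiguity}

For $R\subseteq\dl n\dr$, set
\[
[\mathbf{0}]_R=\{\mathbf{x}\in C;\ x_j=0\text{ for all }j\notin R\},
\qquad \ell(R)=\dim\,[\mathbf{0}]_R .
\]
In particular $\ell(\dl n\dr)=k$. If $S\subseteq R$, then $[\mathbf{0}]_S$ is cut out of $[\mathbf{0}]_R$ by the linear equations $x_j=0$, $j\in R\setminus S$. By rank--nullity,
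\begin{equation}\label{cut}
\ell(S)\ge \ell(R)-|R\setminus S| .
\end{equation}

\subsection{Error probability}

A uniformly chosen codeword $\mathbf{x}$ is sent, and each coordinate is erased independently with probability $\mathtt{p}$. If $R$ is the erased set, the codewords compatible with the received word form the coset $\mathbf{x}+[\mathbf{0}]_R$, and they are equally likely. So, with $j=\ell(R)$, the conditional probabilities of a maximum likelihood decoding error and of an ambiguity (more than one compatible codeword) are, respectively,
\[
\delta_{dec,j}=1-q^{-j}\qquad\text{and}\qquad \delta_{amb,j}=\lceil 1-q^{-j}\rceil .
\]
Both are nondecreasing in $j\ge 0$ and vanish at $j=0$. Letting $\ast$ stand for $dec$ or $amb$, the corresponding error probability is
\begin{equation}\label{Q}
P_\ast(C)=\sum_{r=0}^n Q_{\ast,r}\,\mathtt{p}^r(1-\mathtt{p})^{n-r},
\qquad\text{where}\qquad
Q_{\ast,r}=\sum_{|R|=r}\delta_{\ast,\ell(R)} .
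\end{equation}
These $Q_{\ast,r}$ are the coefficients defined in \cite{LF}.

\section{Bounds for $P_\ast$}\label{bounds}

Fix $i\in\dl k\dr$ and abbreviate
\[
N=\binom{n}{d_i},\qquad A=A^i_{d_i},\qquad m=\max\{0,\,k-n+d_i\}.
\]

\begin{lemma}\label{key}
Each of the $N$ sets $R\subseteq\dl n\dr$ of size $d_i$ satisfies $m\le\ell(R)\le i$, and exactly $A$ of them satisfy $\ell(R)=i$.
\end{lemma}

\begin{IEEEproof}
Pick $s\in R$. No $i$-dimensional subcode is supported on fewer than $d_i$ coordinates, so $\ell(R\setminus\{s\})<i$. Applying (\ref{cut}) to $R\subseteq\dl n\dr$ and to $R\setminus\{s\}\subseteq R$, we get
\[
k-(n-d_i)\ \le\ \ell(R)\ \le\ \ell(R\setminus\{s\})+1\ \le\ i .
\]
Now sort the subcodes counted by $A$ according to their support. Those with support $R$ are exactly the $i$-dimensional subspaces of $[\mathbf{0}]_R$, since no such subspace can have a smaller support. As $\ell(R)\le i$, there is one if $\ell(R)=i$ and none otherwise.
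\end{IEEEproof}

\begin{theorem}[Lemes and Firer \cite{LF}]\label{main}
For every $[n,k]_q$-linear code and every $i\in\dl k\dr$,
\begin{itemize}
\item[(a)] $\displaystyle Q_{dec,d_i}\ge A^i_{d_i}\Big(1-\frac1{q^i}\Big)+\bigg(\binom{n}{d_i}-A^i_{d_i}\bigg)\Big(1-\frac{1}{\max\{1,q^{k-n+d_i}\}}\Big)$;
\item[(b)] $\displaystyle Q_{dec,d_i}\le A^i_{d_i}\,\frac{q-1}{q^i}+\binom{n}{d_i}\Big(1-\frac1{q^{i-1}}\Big)$;
\item[(c)] $\displaystyle Q_{amb,d_i}\ge A^i_{d_i}+\bigg(\binom{n}{d_i}-A^i_{d_i}\bigg)\Big\lceil 1-\frac{1}{\max\{1,q^{k-n+d_i}\}}\Big\rceil$;
\item[(d)] $Q_{amb,d_1}=A^1_{d_1}$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
By Lemma \ref{key}, in the sum (\ref{Q}) for $Q_{\ast,d_i}$ there are $A$ terms with $\ell(R)=i$, and the other $N-A$ have $m\le\ell(R)\le i-1$. Since $\delta_{\ast,j}$ is nondecreasing,
\begin{equation}\label{sandwich}
A\,\delta_{\ast,i}+(N-A)\,\delta_{\ast,m}\ \le\ Q_{\ast,d_i}\ \le\ A\,\delta_{\ast,i}+(N-A)\,\delta_{\ast,i-1}.
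\end{equation}
As $q^m=\max\{1,q^{k-n+d_i}\}$, the left inequality is (a) for $\ast=dec$ and (c) for $\ast=amb$. The right inequality for $\ast=dec$ is (b), because $\delta_{dec,i}-\delta_{dec,i-1}=(q-1)/q^i$. For $\ast=amb$ and $i=1$, the left side is at least $A$ and the right side equals $A$, which is (d).
\end{IEEEproof}

We remark that the standing assumption $d_k=n$ of \cite{LF} was not used, and that (c), stated there for $i\ge2$, holds for $i=1$ as well. Monotonicity of the weights was not assumed either: the inequality $\ell(R)\le i$ takes its place, and was proved directly.

\section{Equality and separability properties}\label{sep}

This section is not needed for Theorem \ref{main}. We keep $i$, $N$, $A$ and $m$ as above, and write $s_i=n-k+i-d_i$ for the $i$-th \emph{Singleton defect}, which is nonnegative by Lemma \ref{key}. The code is called $i$-MDS if $s_i=0$ and $i$-AMDS if $s_i=1$. We first show that every value allowed by Lemma \ref{key} occurs.

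\begin{lemma}\label{interval}
As $R$ runs over the sets of size $d_i$, the dimension $\ell(R)$ takes every value in $\dl m,i\dr$.
\end{lemma}

\begin{IEEEproof}
The value $i$ occurs because $A\ge1$. To obtain $m$, choose a set $I$ of $k$ coordinates onto which $C$ projects bijectively. If $d_i\le n-k$, take $R$ disjoint from $I$, so that $\ell(R)=0$. Otherwise take $R$ containing the complement of $I$. Then $[\mathbf{0}]_R$ is defined by the vanishing of $n-d_i$ coordinates in $I$, and $\ell(R)=k-n+d_i$.

If $R'$ is obtained from $R$ by exchanging one element, then (\ref{cut}) gives $\ell(R')\ge\ell(R\cap R')\ge\ell(R)-1$. By symmetry, $|\ell(R)-\ell(R')|\le1$. Any two sets of the same size are joined by a sequence of exchanges, so no value between $m$ and $i$ is skipped.
\end{IEEEproof}

\begin{prop}\label{equality}
Let $C$ be an $[n,k]_q$-linear code and $i\in\dl k\dr$. In Theorem \ref{main}:
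\begin{itemize}
\item[(i)] if $i=1$, or if $C$ is $i$-MDS or $i$-AMDS, then (a) and (b) are both equalities, and otherwise both are strict;
\item[(ii)] (c) is an equality if and only if $i=1$ or $d_i>n-k$.
\end{itemize}
\end{prop}

\begin{IEEEproof}
The two sides of (\ref{sandwich}) arise by replacing each term $\delta_{\ast,\ell(R)}$ with $\ell(R)<i$ by $\delta_{\ast,m}$ or by $\delta_{\ast,i-1}$. By Lemma \ref{interval}, either inequality is therefore an equality exactly when $\delta_{\ast,j}$ is constant on the possibly empty range $j\in\dl m,i-1\dr$.

The sequence $\delta_{dec,j}$ is strictly increasing, so for $\ast=dec$ the condition is $m\ge i-1$, that is, $i=1$ or $s_i\le1$. The sequence $\delta_{amb,j}$ is $0,1,1,\ldots$, so for $\ast=amb$ the condition is that the range does not contain both $0$ and $1$, that is, $i=1$ or $m\ge1$.
\end{IEEEproof}

\section{Conclusion}

The bounds of Lemes and Firer follow from one fact: $d_i$ erasures leave an ambiguity of dimension between $\max\{0,k-n+d_i\}$ and $i$, and the value $i$ occurs for exactly $A^i_{d_i}$ patterns. For $i\ge2$, the two bounds on the decoding coefficient are attained precisely by the $i$-MDS and $i$-AMDS codes. The proof of (\ref{sandwich}) uses only that $\delta_{\ast,j}$ is nondecreasing, so it also applies to list decoding with list size $q^t$, where $\delta_{\ast,j}$ is $1$ for $j>t$ and $0$ otherwise.

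\end{document}
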